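# A Short Derivation of the Nash Controls in a Pursuit-Evasion Differential Game with Strategic Information Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Huang and Zhu's characterization of the Nash control strategies in a linear-quadratic-Gaussian pursuit-evasion game with costly, shared observations. As in their theorem, the observation times are arbitrary, fixed and finite in number, and the pursuer is at least as maneuverable as the evader. The proof completes squares along an ordinary differential equation and needs neither Itô's formula nor the calculus of variations. We show that the Riccati feedback laws, applied to the conditional mean of the state, form a saddle point for every observation schedule. We also show that every Nash pair of strategies based on the samples alone generates the same controls. If the original theorem is read as asserting that such a sample-based pair always exists, it is false. We give a counterexample and derive the exact condition for existence from the same identity.

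## I. Introduction

In a pursuit-evasion game, looking for an opponent can be expensive and can reveal one's own position. Huang and Zhu [1] model both effects in their Pursuit-Evasion-Exposure-Concealment (PEEC) game, where each player pays for observations and both players see every observation. Their main result [1, Theorem 1] says that, for any schedule, the Nash controls are the full-information feedback controls evaluated at an estimate that is reset at each observation. Their analysis of when to observe rests on this result.

The proof in [1] follows Maity, Raghavan and Baras [2]. It rewrites the cost by Itô's formula and imports a range condition on the controls from [2]. It then evaluates first and second Gâteaux differentials along directions that solve Volterra equations. The variational step arises because the squares are completed around the true state, which the players do not see, so neither player can make their own square vanish. We complete the squares around the noise-free continuation of the last sample. Each player can then cancel one square, and the theorem follows by looking at signs.

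The ingredients are classical. Splitting the state into an estimate and an uncontrolled error is the idea behind the separation theorem [3]. The closest argument for games that we know is that of Yu and Yue [4], who split the cost in this way and complete squares in the estimate. They treat continuous noisy observations, using the Kalman–Bucy filter, Itô's formula and conditional mean-field equations. Aggarwal, Başar and Maity [5] use completed squares and the conditional mean to find the best response of a single sampling player.

The existence of equilibria under sampling also has a history. Başar studied existence and uniqueness of sampled-data Nash controls in stochastic linear-quadratic games [6]; our comparison of proofs does not cover that paper, whose text we have not consulted. A concavity condition on each sampling interval is familiar from sampled-data $H^\infty$ control [7]. Maity [8] gives it, as an escape-time condition, for a deterministic game in which only the pursuer samples. Our Proposition 1 is its counterpart for the PEEC game, and we claim no priority for the condition.

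The contributions are the following, all under the assumptions of [1].

1. We prove, for every finite schedule, that the feedback laws on the conditional mean form a saddle point, and that no Nash pair of sample-based strategies generates other controls (Theorem 1). The proof, in Appendices A and B, rests on the product rule and Fubini's theorem. It uses no result of [1] or [2], no filtering theory, and no moment condition on the controls.
2. We settle the remaining reading of [1, Theorem 1], in which each player keeps running the equilibrium estimator while the opponent deviates. That reading fails in general (Section IV). It holds exactly when the game has any sample-based Nash pair, and we determine when this happens (Proposition 1).

### A. Notation

A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $\|y\|_M^2=y'My$. We write $y(t^-)$ for a left limit. An expectation *exists* if the positive or the negative part of the random variable is integrable, so it may be infinite. The index $j$ stands for $p$ (pursuer) or $e$ (evader).

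## II. Formulation

The state obeys

$$dx=(Ax+B_pu_p-B_eu_e)\,dt+C\,dw,\qquad x(0)=x_0,\tag{1}$$

where $w$ is a standard Wiener process and $x_0\in\mathbb R^n$ is known to both players. An observation strategy $\Omega_j=(N_j,\mathcal T_j)$ lists $N_j<\infty$ fixed times in $(0,T)$, each costing $O_j$. Let $t_1<\dots<t_N$ be the distinct points of $\mathcal T=\mathcal T_p\cup\mathcal T_e$. Put $t_0=0$, $t_{N+1}=T$ and $I_i=[t_i,t_{i+1})$. For $t\in I_i$, both players know $\mathcal I(t)=(x(t_0),\dots,x(t_i))$.

A control strategy $u_j\in\mathcal U_j$ consists, for each $i$, of a Borel map from $(x(t_0),\dots,x(t_i))$ to a control in $L^2(I_i)$. A pair of strategies determines the state and the controls, one interval after another. We call this outcome the *play*. The pursuer minimizes and the evader maximizes $J=\mathbb E[Y]$, where

$$Y=O_pN_p-O_eN_e+\|x(T)\|^2_{Q_T}+\int_0^T\big(\|x\|_Q^2+\|u_p\|^2_{R_p}-\|u_e\|^2_{R_e}\big)dt,\tag{2}$$

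with $Q,Q_T\ge0$ and $R_p,R_e>0$. We call $(u_p,u_e)\in\mathcal U_p\times\mathcal U_e$ a *Nash pair* if $J(u_p,u_e)$ exists and

$$J(u_p,\tilde u_e)\le J(u_p,u_e)\le J(\tilde u_p,u_e)\tag{3}$$

for all deviations $\tilde u_j\in\mathcal U_j$ whose expected cost exists.

Write $S=B_pR_p^{-1}B_p'-B_eR_e^{-1}B_e'$. The standing maneuverability assumption of [1] is $S\ge0$. Under it,

$$-\dot K=Q+KA+A'K-KSK,\qquad K(T)=Q_T,\tag{4}$$

is the Riccati equation of an ordinary regulator with input matrix $S^{1/2}$. It therefore has a symmetric solution $K\ge0$ on $[0,T]$ [9]. We use $S\ge0$ for nothing else.

With $L_j=R_j^{-1}B_j'K$, the strategies in [1, Theorem 1] are

$$u_p^*=-L_p\hat x,\qquad u_e^*=-L_e\hat x,\tag{5}$$

where, on each $I_i$,

$$\dot{\hat x}=(A-SK)\hat x,\qquad \hat x(t_i)=x(t_i).\tag{6}$$

## III. Characterization of Nash Strategies

We first identify the Nash controls and their cost. We then decide when they can be sustained from the samples alone.

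### A. The Nash Control Strategies

In any play, linearity of (1) gives $x=z+\varepsilon$ on $I_i$, where

$$\dot z=Az+B_pu_p-B_eu_e,\quad z(t_i)=x(t_i),\qquad \varepsilon(t)=\int_{t_i}^te^{A(t-s)}C\,dw(s).\tag{7}$$

On $I_i$, the path $z$ is a function of the samples already taken. The error $\varepsilon$ is centered, independent of those samples, and the same in every play. Thus $z(t)$ is the conditional mean of $x(t)$ given $\mathcal I(t)$.

For a path $y$ on $I_i$, define the quadratic form

$$q_i(y)=\int_{I_i}\|y\|_Q^2\,dt+\|y(t_{i+1}^-)\|^2_{K(t_{i+1})}.\tag{8}$$

The following lemma writes the cost as a constant plus a difference of two squares.

**Lemma 1.** *Let*

$$V=O_pN_p-O_eN_e+\|x_0\|^2_{K(0)}+\sum_{i=0}^N\mathbb E\,q_i(\varepsilon),\qquad D_j=\int_0^T\|u_j+L_jz\|^2_{R_j}\,dt.$$

*In every play,*

$$J=V+\mathbb E[D_p-D_e]\tag{9}$$

*whenever both expectations exist. They do exist if $D_p$ or $D_e$ is bounded.*

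*Proof.* See Appendix A.

The constant $V$ does not depend on the controls. Let $F_j$ denote the feedback law

$$F_j:\qquad u_j(t)=-R_j^{-1}B_j'K(t)\,\mathbb E[x(t)\mid\mathcal I(t)]=-L_j(t)z(t),$$

which makes $D_j$ vanish.

**Theorem 1.** *Let $\Omega_p$ and $\Omega_e$ be arbitrary observation strategies in the game of Section II.*

*(i) The laws $F_p,F_e$ form a saddle point: for all $u_p\in\mathcal U_p$ and $u_e\in\mathcal U_e$,*

$$J(F_p,u_e)\le J(F_p,F_e)=V\le J(u_p,F_e).\tag{10}$$

*When both laws are used, the conditional mean solves (6) and the controls are (5).*

*(ii) Every Nash pair in $\mathcal U_p\times\mathcal U_e$ has cost $V$ and almost surely generates the same play as (5)–(6).*

*Proof.* See Appendix B.

**Remark 1.** The proof in [1] obtains the estimate as $\mathbb E[x(t)\mid\mathcal I(t)]$ and derives (6) from it. Part (i) is the theorem in that form. It is a saddle point in feedback laws, as in [4].

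The two descriptions of the estimate agree in equilibrium but differ after a deviation. The conditional mean $z$ reflects the controls actually applied, so computing it requires the opponent's strategy or past controls. The solution $\hat x$ of (6) ignores a deviation until the next sample. Section III-B treats this second description.

The value agrees with [1, Corollary 1].

**Corollary 1.** *With $\Sigma(t)=\int_0^te^{As}CC'e^{A's}ds$ and $\varphi=KSK$,*

$$V=O_pN_p-O_eN_e+\|x_0\|^2_{K(0)}+\int_0^T\operatorname{Tr}(KCC')\,dt+\sum_{i=0}^N\int_{I_i}\operatorname{Tr}[\Sigma(t-t_i)\varphi(t)]\,dt.$$

*Proof.* See Appendix C.

### B. The Existence of Nash Pairs

Under (5)–(6), the pursuer is committed for a whole interval. The pair is an equilibrium precisely when the evader cannot profit from this commitment.

**Proposition 1.** *For given $\Omega_p$ and $\Omega_e$ in the game of Section II, the following are equivalent.*

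*(a) The strategies (5)–(6) form a Nash pair in $\mathcal U_p\times\mathcal U_e$.*

*(b) Some Nash pair exists in $\mathcal U_p\times\mathcal U_e$.*

*(c) For every $i$ and every $v\in L^2(I_i)$, the solution of $\dot d=Ad-B_ev$, $d(t_i)=0$, satisfies*

$$q_i(d)\le\int_{I_i}\|v\|^2_{R_e}\,dt.\tag{11}$$

*Proof.* See Appendix D.

**Remark 2.** By the Cauchy–Schwarz inequality, $q_i(d)\le c\,(t_{i+1}-t_i)\int_{I_i}\|v\|^2_{R_e}dt$, with $c$ independent of the schedule. So (c) holds when all the intervals are short enough. It does not follow from $S\ge0$. The second-order step in [1] checks only that the second differential takes both signs, which does not give concavity in the evader's control.

## IV. Examples

The first example is a scalar, noisy version of [8, Example 1]. Take

$$A=Q=x_0=0,\qquad B_p=B_e=C=Q_T=R_e=1,\qquad R_p=\tfrac12,\qquad T=2,\qquad \mathcal T=\varnothing.$$

Then $S=1$ and $K(t)=1/(3-t)$. The strategies (5)–(6) are $u_p^*=u_e^*=0$, with cost $2$. The constant control $u_e\equiv\alpha$ gives

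$$J(u_p^*,\alpha)=\mathbb E\big[(w(2)-2\alpha)^2\big]-2\alpha^2=2+2\alpha^2.$$

So (5)–(6) is not a Nash pair, although every hypothesis of [1, Theorem 1] holds. By Proposition 1, no Nash pair exists.

The second example is the planar double integrator of [1, Section IV], with $T=6$, $R_e=2\,\mathrm{Id}_2$ and terminal weight $10$ on the position. Let $h=T-t_N$, and take $v(t)=(T-t,\,0)'$ on $I_N$. The final displacement has length $h^3/3$, so $q_N(d)\ge10h^6/9$. The right side of (11) is $2h^3/3$. Hence (11) fails whenever $h^3>3/5$. This includes the schedule $\{2.06,\,3.87\}$ used in [1], for which $h=2.13$.

In both examples the feedback laws of Theorem 1(i) still form a saddle point.

## V. Conclusions

Between observations, the conditional mean of the state solves an ordinary differential equation, and the cost added by the noise has a mean that no control can change. One completion of squares therefore gives the saddle point in feedback laws, its value, and the uniqueness of the Nash controls for every fixed finite schedule. When the players must act on the samples alone, the same controls form an equilibrium exactly when (11) holds on every interval. For that information structure, using $V$ as the value of a schedule requires checking (11).

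## Appendix

### A. Proof of Lemma 1

Suppose that $\dot y=Ay+B_pa-B_eb$ on $I_i$, with $a,b\in L^2(I_i)$. The product rule and (4) give

$$\frac{d}{dt}\,y'Ky=-\|y\|_Q^2+\|L_py\|^2_{R_p}-\|L_ey\|^2_{R_e}+2a'R_pL_py-2b'R_eL_ey.$$

Integrating over $I_i$, we obtain

$$q_i(y)+\int_{I_i}\big(\|a\|^2_{R_p}-\|b\|^2_{R_e}\big)dt=\|y(t_i)\|^2_{K(t_i)}+\int_{I_i}\big(\|a+L_py\|^2_{R_p}-\|b+L_ey\|^2_{R_e}\big)dt.\tag{12}$$

Take $(y,a,b)=(z,u_p,u_e)$ and sum over $i$. Since $z(t_i)=x(t_i)$, and the state terms of (2) equal $\sum_{i=0}^Nq_i(x)-\sum_{i=1}^N\|x(t_i)\|^2_{K(t_i)}$, this gives

$$Y=V+D_p-D_e+\sum_{i=0}^NM_i,\qquad M_i=q_i(z+\varepsilon)-q_i(z)-\mathbb E\,q_i(\varepsilon).\tag{13}$$

Let $w_i$ be the path $w(\cdot)-w(t_i)$ on $I_i$. These paths are independent, and $M_i$ depends only on $w_0,\dots,w_i$. Once $w_0,\dots,w_{i-1}$ are fixed, $z$ is a fixed path on $I_i$. The cross term in $q_i(z+\varepsilon)$ is then linear in the centered path $\varepsilon$, so $M_i$ has mean zero in $w_i$. Integrating (13) over $w_N,w_{N-1},\dots,w_0$, in this order, removes the $M_i$ one at a time. This proves (9), since the Fubini–Tonelli theorem applies to any random variable whose expectation exists.

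It remains to prove the last assertion. Put $\eta^2=1+\sum_i\big(\int_{I_i}|\varepsilon|^2dt+|\varepsilon(t_{i+1}^-)|^2\big)$, which is integrable. The path $z$ solves

$$\dot z=(A-SK)z+B_p(u_p+L_pz)-B_e(u_e+L_ez)\tag{14}$$

and jumps by $\varepsilon(t_i^-)$ at each $t_i\in\mathcal T$. Variation of constants gives $\sup|z|\le c_1(\eta+\sqrt{D_p+D_e})$. Hence

$$\Big|\sum_iM_i\Big|\le c_2\,\eta\,(\eta+\sup|z|)\le D_p+D_e+c_3\eta^2,$$

with deterministic constants $c_1,c_2,c_3$. By (13), $-2D_e-c_3\eta^2\le Y-V\le2D_p+c_3\eta^2$. So both expectations exist if $D_p$ or $D_e$ is bounded. ∎

### B. Proof of Theorem 1

(i) Against a given $u_e\in\mathcal U_e$, the law $F_p$ turns (7) into the linear equation $\dot z=(A-B_pL_p)z-B_eu_e$, $z(t_i)=x(t_i)$. Its data on $I_i$ are Borel functions of $x(t_0),\dots,x(t_i)$. So, against $u_e$, the law $F_p$ is a well-defined strategy in $\mathcal U_p$. The same holds for $F_e$ against any $u_p\in\mathcal U_p$.

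Since $D_j=0$ under $F_j$, Lemma 1 gives

$$J(F_p,u_e)=V-\mathbb E[D_e]\le V,\qquad J(u_p,F_e)=V+\mathbb E[D_p]\ge V.\tag{15}$$

If $D_p=D_e=0$, as happens when both laws are used, then (14) reduces to (6). In that case $z=\hat x$, the play is that of (5)–(6), and $J=V$.

(ii) Let $(u_p,u_e)$ be a Nash pair. By (3) and (15),

$$V\le J(u_p,F_e)\le J(u_p,u_e)\le J(F_p,u_e)\le V,$$

so equality holds throughout. By (15), $D_p=D_e=0$ almost surely in both of the plays $(u_p,F_e)$ and $(F_p,u_e)$. Both are therefore the play of (5)–(6). Thus, given the samples of that play, $u_p$ and $u_e$ almost surely prescribe the controls (5). By induction over the intervals, the pair $(u_p,u_e)$ generates that play. ∎

### C. Proof of Corollary 1

On $I_i$, the covariance of $\varepsilon(t)$ is $P(t)=\Sigma(t-t_i)$. It satisfies $\dot P=AP+PA'+CC'$ and $P(t_i)=0$. By (4),

$$\frac d{dt}\operatorname{Tr}(KP)+\operatorname{Tr}(QP)=\operatorname{Tr}(P\varphi)+\operatorname{Tr}(KCC').$$

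The integral of the left side over $I_i$ is $\mathbb E\,q_i(\varepsilon)$. Summing over $i$ gives the formula. ∎

### D. Proof of Proposition 1

In any play, compute $\hat x$ from its samples by (6), and put $d=z-\hat x$ and $v_j=u_j+L_j\hat x$. Then

$$\dot d=Ad+B_pv_p-B_ev_e,\qquad d(t_i)=0,\qquad u_j+L_jz=v_j+L_jd.$$

By (12) with $(y,a,b)=(d,v_p,v_e)$, the contribution of $I_i$ to $D_p-D_e$ is

$$\Delta_i=q_i(d)+\int_{I_i}\big(\|v_p\|^2_{R_p}-\|v_e\|^2_{R_e}\big)dt.$$

*(c) implies (a).* If the evader uses $u_e^*$, then $v_e=0$, and every $\Delta_i\ge0$ because $Q,K\ge0$. If the pursuer uses $u_p^*$, then $v_p=0$, and every $\Delta_i\le0$ by (11). Since $J(u_p^*,u_e^*)=V$, Lemma 1 gives (3).

*(a) implies (b).* This is immediate.

*(b) implies (c).* Let $(u_p,u_e)$ be a Nash pair, and fix $i$ and a deterministic $v\in L^2(I_i)$. Let $\tilde u_e\in\mathcal U_e$ be the strategy that uses $u_e^*$ before $t_i$, uses $u_e^*+v$ on $I_i$, and plays $F_e$ against $u_p$ afterwards.

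By Theorem 1(ii), the play of $(u_p,\tilde u_e)$ almost surely agrees with that of (5)–(6) up to $t_i$. The pursuer learns nothing more before $t_{i+1}$, so $v_p=0$ on $[0,t_{i+1})$. On $I_i$, therefore, $d$ is the deterministic path in (c), and $D_e=\int_{I_i}\|v+L_ed\|^2_{R_e}dt$ is a constant.

The intervals before $I_i$ contribute zero to $D_p-D_e$, and those after it contribute nonnegative amounts. Theorem 1(ii), (3) and Lemma 1 now give

$$V=J(u_p,u_e)\ge J(u_p,\tilde u_e)\ge V+q_i(d)-\int_{I_i}\|v\|^2_{R_e}dt,$$

which is (11). ∎
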